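\documentclass[english]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Higher-order Gibbs flows: exact transport from full conditional distributions and the optimal rate of approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\pi_0$ and $\pi_1$ be a prior and a posterior distribution on $\R^d$, joined by a tempering curve. The Gibbs flow of Heng, Doucet and Pokern moves samples along this curve using only full conditional distributions, at the price of an error that is in general nonzero when the coordinates are dependent. We show that full conditionals suffice for exact transport. The Gibbs flow is the first member of a hierarchy whose $k$th member uses $k$ nested one-dimensional integrals. If the random scan Gibbs sampler has relaxation time at most $\tau$ along the curve, we obtain a flow of order $k$ whose Hellinger and total variation errors are at most $2e^{-2k/\sqrt{\tau}}$ times the length of the curve, and a limiting flow that is exact. This rate, including the constant in the exponent, is optimal among all velocity fields that inspect the likelihood only at points differing from the current position in at most $k$ coordinates. We also construct a randomized version, a homeomorphism with computable density, that attains any prescribed accuracy at a cost polynomial in $\tau$.
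\end{abstract}

\noindent\textbf{Keywords}: Mass transport; Gibbs sampler; Liouville equation; Poisson equation; Spectral gap.

\section{Introduction}

A map that sends prior samples to posterior samples would replace Markov chain simulation by independent draws. An approximate map with a computable density is also valuable, since it yields importance weights and an estimate of the marginal likelihood. Following Moser \cite{moser}, such maps can be sought as flows of a velocity field that solves Liouville's equation along a curve of distributions $\{\pi_t\}_{t\in[0,1]}$.

Heng, Doucet and Pokern \cite{hdp} gave two explicit velocity fields for the tempering curve. The first is exact under a tail condition, but involves integrals of dimension up to $d$ \cite[Proposition 2]{hdp}. The second, the Gibbs velocity field $\tilde f$, involves only one-dimensional integrals against full conditionals. Assuming a Lyapunov function and tail decay, they proved that the density $\tilde\pi_t$ of its samples satisfies
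\begin{equation}\label{eq:old}
\|\tilde\pi_t-\pi_t\|_{L^2}^2\le t\exp\Big(1+\int_0^t\|\nabla\cdot\tilde f(u,\cdot)\|_\infty\dd u\Big)\int_0^t\|\varepsilon_u\|_{L^2}^2\dd u,
\end{equation}
where $\varepsilon_u$ is the local error in Liouville's equation \cite[Proposition 4]{hdp}. This local error is dictated by the dependence between coordinates, and the construction has no parameter that sends it to zero.

Later work has mostly reduced the error by learning the transport \cite{aft,lfis,nets}. Albergo and Vanden-Eijnden \cite{nets} bound the Kullback--Leibler divergence by the root mean square of the local error along the simulated particles. Syed et al.\ \cite{syed} relate the local error to the efficiency of annealed samplers. These results measure the quality of a given field, but do not supply a field with small error. An exact field can be expressed through the Poisson equation of a Langevin diffusion \cite{nets}, but it is then no longer built from full conditionals.

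In this article, we close the gap between the two constructions of \cite{hdp}. We observe that the Gibbs flow is the first step of an iteration for the Poisson equation of the Gibbs sampler. Continuing the iteration gives Gibbs flows of every order $k$. Our main result, Theorem \ref{thm:main}, replaces (\ref{eq:old}) by
\[
\|\tilde\pi_t-\pi_t\|_{L^1}\le 2\|\sqrt{\tilde\pi_t}-\sqrt{\pi_t}\|_{L^2}\le 2e^{-2k/\sqrt\tau}\Lambda(t),
\]
where $\tau$ bounds the relaxation time of the Gibbs sampler and $\Lambda$ is the length of the curve. It also produces an exact flow transport from full conditionals. Theorem \ref{thm:lower} gives a matching lower bound for arbitrary, possibly nonlinear, constructions that use the same information. For log-concave models with condition number $\kappa$, an order proportional to $\sqrt{\kappa d}$ is necessary and sufficient to reduce the error bound by a fixed large factor. To our knowledge, neither the hierarchy nor these bounds have appeared before.

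Several ingredients have a history. Dellaportas and Kontoyiannis \cite{dk} use the Poisson equation of the Gibbs sampler to build control variates. Kook and Vempala \cite{kv} deduce a spectral gap for the Gibbs sampler from solutions of a divergence equation; we travel in the opposite direction. Chebyshev polynomials accelerate Gaussian Gibbs samplers in \cite{fox}, and link spectral gaps to distances between sets in \cite{cgy}; that link motivates our lower bound. Further precedents are indicated where they are used.

Section \ref{sec:flows} relates local to global error without any Lyapunov function. Section \ref{sec:gibbs} introduces the hierarchy and states its convergence and optimality. Section \ref{sec:sampler} gives an implementation of polynomial cost, and Section \ref{sec:app} treats two classes of models. Proofs are collected in the Appendix.

\section{Transport with flows}\label{sec:flows}

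\subsection{The tempering curve and its length}

Let $d\ge2$. A model consists of a prior density $\pi_0$ and a bounded likelihood $L$ on $\R^d$, both positive and $C^1$, with $\ell=\log L\in L^1(\pi_0)$. Given a nondecreasing $C^1$ function $\lambda$ with $\lambda(0)=0$ and $\lambda(1)=1$, set
\[
\gamma_t=\pi_0L^{\lambda(t)},\qquad \pi_t=\frac{\gamma_t}{Z(t)},\qquad s_t=\partial_t\log\pi_t=\lambda'(t)\{\ell-\pi_t(\ell)\},
\]
where $Z(t)=\int\gamma_t$ and $\pi_t(\phi)=\int\phi\,\pi_t$. We write $\|\cdot\|_{q,t}$ for the norm of $L^q(\pi_t)$, and $\|\cdot\|_{L^q}$ for the norm with respect to Lebesgue measure. The Fisher--Rao length of the curve up to time $t$ is
\[
\Lambda(t)=\int_0^t\|s_u\|_{2,u}\dd u.
\]

\subsection{From local error to global error}

A velocity field $f:[0,1]\times\R^d\to\R^d$ is \emph{regular} if $f$ and its first spatial derivatives are jointly continuous. The equation $\dot X_t=f(t,X_t)$ with $X_0\sim\pi_0$ then has a unique solution until a possible explosion. Let $\tilde\pi_t$ be the sub-probability density of the particles that have not exploded by time $t$. We call $f$ a \emph{flow transport} if $\tilde\pi_t=\pi_t$ for all $t$. Define the residual and the global error by
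\[
r_t=\frac{\partial_t\pi_t+\nabla\cdot(\pi_tf(t,\cdot))}{\pi_t},\qquad D_t=2\|\sqrt{\tilde\pi_t}-\sqrt{\pi_t}\|_{L^2}.
\]
The local error in (\ref{eq:old}) is $\varepsilon_t=|r_t|\pi_t$. By the Cauchy--Schwarz inequality, $D_t$ bounds $\|\tilde\pi_t-\pi_t\|_{L^1}$, and hence also the probability of explosion.

\begin{thm}\label{thm:stab}
Let $f$ be a regular velocity field satisfying the following condition:
\begin{description}
\item[B1.] (no flux at infinity) there are compactly supported $\chi_n\in C^1([0,1]\times\R^d)$ with $\chi_n\to1$ almost everywhere and $\int_0^1\!\int|\partial_t\chi_n+f\cdot\nabla\chi_n|\,\pi_t\dd x\dd t\to0$.
\end{description}
Then for all $q\in[1,\infty)$ and $t\in[0,1]$,
\begin{equation}\label{eq:stab}
\|\tilde\pi_t^{1/q}-\pi_t^{1/q}\|_{L^q}\le\frac1q\int_0^t\|r_u\|_{q,u}\dd u.
\end{equation}
In particular, $D_t\le\int_0^t\|r_u\|_{2,u}\dd u$. Moreover, a regular field with $r\equiv0$ is a flow transport if and only if it satisfies B1.
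\end{thm}

When no trajectory explodes in either direction of time, (\ref{eq:stab}) is the classical Duhamel estimate; the point here is to allow explosion. Radial cutoffs show that B1 follows from the condition $\int\!\!\int|f|\pi_t<\infty$ of \cite[Theorem 1]{hdp}, which comes from \cite{ags}. It also follows from the weaker condition $\int\!\!\int|f\cdot x|(1+|x|^2)^{-1}\pi_t<\infty$ of \cite{brs}. For fields built from coordinatewise antiderivatives, B1 holds automatically.

\begin{lemma}\label{lem:flux}
Suppose that $\pi_t(x)f_i(t,x)=-\int_{-\infty}^{x_i}\omega_i(t,v,x_{-i})\dd v$ for each $i$, where $\omega_i\in L^1([0,1]\times\R^d)$ has zero integral along almost every line in direction $i$. Then B1 holds.
\end{lemma}

Both fields of \cite{hdp} have this form when the components are one-dimensional. Whenever they are regular, the first is therefore exact and the second satisfies (\ref{eq:stab}), with no tail condition.

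\section{Gibbs flows of higher order}\label{sec:gibbs}

\subsection{Construction}

For $i=1,\ldots,d$, define the operators
\[
P_i\phi(x)=\int\phi(v,x_{-i})\pi_t(v|x_{-i})\dd v,\qquad Q_i=I-P_i,\qquad H=\sum_{i=1}^dQ_i,\qquad P=\frac1d\sum_{i=1}^dP_i,
\]
whose dependence on $t$ is suppressed. Each $P_i$ is an orthogonal projection in $L^2(\pi_t)$, and $P=I-H/d$ is the kernel of the random scan Gibbs sampler. To a function $g(t,x)$ we associate the velocity field
\begin{equation}\label{eq:field}
f_i[g](t,x)=-\frac1{\gamma_t(x)}\int_{-\infty}^{x_i}(\gamma_tQ_ig)(v,x_{-i})\dd v.
\end{equation}
Since $\partial_i(\pi_tf_i[g])=-\pi_tQ_ig$, its residual is
\begin{equation}\label{eq:res}
r_t=s_t-Hg.
\end{equation}
The Gibbs velocity field of \cite{hdp} is $f[s]$, with residual $r^{\mathrm G}_t=(I-H)s_t$. Exact transport requires $Hg=s_t$.

\begin{defn}
Let $R$ be a polynomial of degree $k\ge1$ with $R(0)=1$, and write $R(z)=1-zS(z)$. The flow of $f^R=f[S(H)s]$ is called a \emph{Gibbs flow of order $k$}.
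\end{defn}

The choice $R(z)=1-z$ recovers the Gibbs flow. As each $Q_i$ annihilates constants, $s_t$ can be replaced by $\lambda'(t)\ell$ in $f^R$. Thus $f^R$ is computed from at most $k$ nested one-dimensional integrals, and involves neither $Z(t)$ nor $\pi_t(\ell)$.

\subsection{Convergence and exact transport}

Our assumptions concern the model, rather than the velocity field.
\begin{description}
\item[B2.] (moments of conditionals) $\pi_0$ and $L$ are $C^2$, and $\gamma_t$ is integrable on every line parallel to an axis. There is a continuous $W\ge1$, tending to infinity as $|x|\to\infty$ and with all moments finite under $\pi_0$, with two properties. First, $\ell$ and the first and second derivatives of $\ell$ and $\log\pi_0$ are bounded in absolute value by $CW^C$ for some $C$. Second, for each $m$ there is $C_m$ such that $P_iW^m\le C_mW^{C_m}$ for all $i$ and $t$.
\item[B3.] (relaxation time) $\Var_{\pi_t}(\phi)\le\frac\tau d\sum_i\|Q_i\phi\|_{2,t}^2$ for all $t$ and all $\phi\in L^2(\pi_t)$.
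\end{description}
Assumption B2 is qualitative, and its constants do not enter our error bounds. Assumption B3 says that $P$ has spectral gap at least $1/\tau$. Testing it on a function of one coordinate gives $\tau\ge d$. With $\mathsf T_k$ the Chebyshev polynomial of the first kind, set
\[
R_k(z)=\mathsf T_k\Big(\frac{\tau+1-2\tau z/d}{\tau-1}\Big)\Big/\mathsf T_k\Big(\frac{\tau+1}{\tau-1}\Big).
\]

\begin{thm}\label{thm:main}
Suppose that B2 holds.
\begin{enumerate}
\item[(i)] Every $f^R$ is regular, satisfies B1 and has residual $R(H)s_t$. For $R(z)=(1-z/d)^k$, we have $\sup_tD_t\to0$ as $k\to\infty$.
\item[(ii)] If B3 also holds, the Gibbs flow of order $k$ defined by $R_k$ satisfies
\begin{equation}\label{eq:main}
D_t\le2e^{-2k/\sqrt\tau}\Lambda(t),\qquad t\in[0,1].
\end{equation}
The one defined by $(1-z)R_{k-1}(z)$ satisfies $D_t\le2e^{-2(k-1)/\sqrt\tau}\int_0^t\|r_u^{\mathrm G}\|_{2,u}\dd u$.
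\item[(iii)] If B3 also holds, the series
\[
f^*=\frac1d\sum_{n=0}^\infty f[P^ns]
\]
converges locally uniformly together with its first spatial derivatives, and $f^*$ is a flow transport.
\end{enumerate}
\end{thm}

Part (i) needs no spectral gap. The second bound in (ii) is the direct counterpart of (\ref{eq:old}). It involves the same local error, but the factor that grows exponentially with the divergence is replaced by one that decays exponentially with the order. That flow also remains exact for independent coordinates.

\subsection{Optimality of the rate}

Take $\lambda(t)=t$. A \emph{rule} on a class of models assigns a regular velocity field to each model in the class. It has \emph{range $k$} if its value at $(t,x)$ is the same for any two models that have the same prior and whose likelihoods agree at all points differing from $x$ in at most $k$ coordinates. Such a rule may use the whole prior and may be nonlinear. Gibbs flows of order $k$ have range $k$. A rule has \emph{accuracy $\theta$} if
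\[
\|\tilde\pi_t-\pi_t\|_{L^1}\le\theta\Lambda(t)
\]
for every model in the class and every $t\in[0,1]$. Let $\theta_k(\tau)$ be the infimum of the accuracies of rules of range $k$ on the class of models, of any dimension, that satisfy B2 and B3.

\begin{thm}\label{thm:lower}
There are universal constants $c,C>0$ such that, for $1\le k\le c\tau$,
\[
c\exp\Big(-\frac{2k}{\sqrt\tau}-\frac{Ck^3}{\tau^{5/2}}\Big)\le\theta_k(\tau)\le2\exp\Big(-\frac{2k}{\sqrt\tau}\Big).
\]
\end{thm}

Thus (\ref{eq:main}) is optimal up to a universal factor when also $k\le\tau^{5/6}$, and its exponent is asymptotically exact whenever $\sqrt\tau\ll k\ll\tau$. Some restriction on $k$ is necessary, as the range constraint is void for $k\ge\tau\ge d$. Note that the theorem concerns guarantees which, like (\ref{eq:old}), hold at every time $t$.

\subsection{Conditional independence}

In graphical models, the order can be much smaller than $\sqrt\tau$.

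\begin{prop}\label{prop:graph}
Suppose that B2 holds and that B3 holds with $\tau=\kappa d$. Suppose that each full conditional of $\pi_t$ depends on at most $\Delta$ of the other coordinates. Suppose also that $\ell=\sum_a\ell_a$ is a finite sum of functions in $L^2(\pi_0)$, each depending on at most $\Delta$ coordinates. Then for each $k$ there is a Gibbs flow of order $k$ with
\[
D_t\le8\exp\Big(-\sqrt{\frac k{\kappa\Delta}}\Big)\int_0^t\lambda'(u)\sum_a\Var_{\pi_u}(\ell_a)^{1/2}\dd u.
\]
\end{prop}

The proof combines Laguerre polynomials with a count of local terms that is familiar from quantum spin systems; see for example \cite{akl}. Khoo et al.\ \cite{khoo} obtained a related $\log^2(1/\epsilon)$ bound on the cluster size needed to propagate local observables under binary spin dynamics with a spectral gap.

\section{A randomized Gibbs flow sampler}\label{sec:sampler}

\subsection{Numerical implementation}

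Evaluating $f^R$ by nested quadrature has a cost exponential in $k$. We now replace the iterated conditional expectations by two Gibbs chains driven by common random numbers, in the spirit of \cite{douc}, and the remaining integral by one randomly selected level of its Haar expansion. Take $\lambda(t)=t$, and let $F_t(\cdot|x_{-i})$ be the distribution function of $\pi_t(\cdot|x_{-i})$. A random scan Gibbs update is determined by a \emph{seed}, consisting of a coordinate and a uniform variable to which the conditional quantile function is applied.

\begin{alg}\label{alg}
Fix integers $J,K,M\ge1$ and put $h=1/M$. For $m=1,\ldots,M$, set $t=mh$. Independently draw a uniform coordinate $i$, a uniform level $j\in\{0,\ldots,J-1\}$, a uniform $U\in(0,1)$, and $K-1$ seeds. These draws define a map $\Psi_m$ as follows.
\begin{enumerate}
\item[(a)] Given $x$, compute $v=F_t(x_i|x_{-i})$ and the dyadic interval $[c,c+\delta)$ of length $\delta=2^{-j}$ containing $v$.
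\item[(b)] Let $x^-$ and $x^+$ agree with $x$ outside coordinate $i$, and have conditional quantile levels $c+U\delta/2$ and $c+(1+U)\delta/2$ in that coordinate.
\item[(c)] Run the Gibbs sampler for $\pi_t$ from $x^-$ and from $x^+$ with the same seeds. Let $S^\pm$ be the sum of $\ell$ over the $K$ states of the respective chain.
\item[(d)] Set $u(x)=hJ(S^--S^+)/2$ if $v<c+\delta/2$, and $u(x)=hJ(S^+-S^-)/2$ otherwise. Put $\varrho_m(x)=1-\tanh u(x)$.
\item[(e)] Replace $x_i$ by the conditional quantile of level $c+\int_c^v\varrho_m$, where $\varrho_m$ is viewed as a function of the quantile level.
\end{enumerate}
Return $T=\Psi_M\circ\cdots\circ\Psi_1$.
\end{alg}

The integral in (e) is explicit, since $\varrho_m$ is constant on each half of the dyadic interval. Each step uses $O(K)$ evaluations of the likelihood and of conditional distribution or quantile functions.

\subsection{Distribution of the samples}

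\begin{thm}\label{thm:rand}
Suppose that B2 and B3 hold, and let $\sigma=\sup_t\|s_t\|_{4,t}$. For every realization of the draws, $T$ is a homeomorphism of $\R^d$. The density $q$ of $T_\#\pi_0$ is determined along $X_m=\Psi_m(X_{m-1})$ by
\begin{equation}\label{eq:weight}
\frac{\gamma_1(X_M)}{q(X_M)}=\prod_{m=1}^ML(X_{m-1})^h\varrho_m(X_{m-1}).
\end{equation}
Let $B\ge2$ bound $\sigma$, $\|\partial_i\ell\|_{2,t}$, $\|\partial_i\log\pi_t\|_{2,t}$ and $\|x_i\|_{1,t}$ for all $i$ and $t$. For $\epsilon\in(0,1)$, take
\[
K=\lceil\tau\log(B/\epsilon)\rceil,\qquad J=\lceil12\log_2(28K^4B^4/\epsilon)\rceil,\qquad M=1+\lfloor(JK\sigma/\epsilon)^2\rfloor.
\]
Then $\E\|\sqrt q-\sqrt{\pi_1}\|_{L^2}^2\le C\epsilon^2$, where $C$ is universal and the expectation is over the draws.
\end{thm}

The total number of evaluations is of order $\tau+\tau^3\sigma^2/\epsilon^2$, up to logarithmic factors. The guarantee concerns the realized map, not only the law averaged over the draws, and it includes the error of time discretization. We do not claim that this sampler is faster than annealed importance sampling \cite{ais}. That method can itself be written as a bijection \cite{neal}, though a discontinuous one. Theorem \ref{thm:rand} shows that continuous, increasing, one-coordinate moves like those of the Gibbs flow can reach any accuracy.

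\section{Applications}\label{sec:app}

\subsection{Log-concave posteriors}

Let $\mathcal C_{d,\kappa}$ be the class of $C^2$ models on $\R^d$ for which the Hessians of $-\log\pi_0$ and $-\log\pi_1$ have all their eigenvalues in a common interval $[\alpha,\kappa\alpha]$, $\alpha>0$. Logistic regression with a Gaussian prior is an example. The same Hessian bounds then hold for every $\pi_t$. Under these bounds, the random scan Gibbs sampler has spectral gap at least $1/(\kappa d)$, by a theorem of Ascolani, Lavenant and Zanella \cite{alz}.

\begin{prop}\label{prop:lc}
Every model in $\mathcal C_{d,\kappa}$ satisfies B2, and B3 with $\tau=\kappa d$. Hence $f^*$ is a flow transport, and any order $k\ge\frac12\sqrt{\kappa d}\log(2/\theta)$ achieves $D_t\le\theta\Lambda(t)$. Conversely, if $3\le\kappa\le d$ and $1\le k\le\sqrt{\kappa d}/10$, no rule of range $k$ on $\mathcal C_{d,\kappa}$ has accuracy smaller than $1/8$.
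\end{prop}

For fixed $\kappa$ and $\Lambda(1)/\epsilon$ polynomial in $d$, integrals of dimension $O(\sqrt d\log d)$ thus suffice for error $\epsilon$. The exact field of \cite{hdp} uses dimension $d$.

\subsection{Latent Markov random fields}

Consider a model in $\mathcal C_{d,\kappa}$ whose prior is Markov on a graph of maximal degree $\Delta$, with one conditionally independent observation per site. If the log-likelihood terms have uniformly bounded variances along the curve, Proposition \ref{prop:graph} gives $D_1\le\epsilon$ at order $O(\kappa\Delta\log^2(d/\epsilon))$. No assumption on the treewidth or the volume growth of the graph is needed.

\appendix

\section{Local and global error}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
Fix $t>0$ and assume that the right side of (\ref{eq:stab}) is finite. Let $y_u(x)$ be the trajectory with $y_t(x)=x$, continued backward as far as possible, and let $a(x)\ge0$ be the infimum of its interval of definition. Let $\Omega$ be the set of $x$ for which it is defined on $[0,t]$. For $x\notin\Omega$, we have $|y_u(x)|\to\infty$ as $u\downarrow a(x)$.

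Put $m_u(x)=\pi_u(y_u(x))\det\nabla y_u(x)>0$. Then $m_t=\pi_t$, and Liouville's formula for the determinant gives $\partial_um_u=r_u(y_u)m_u$. As $y_u$ is injective on the open set $\{a<u\}$, a change of variables gives
\begin{equation}\label{eq:cov}
\int_{\{a<u\}}\phi(y_u)m_u\dd x\le\pi_u(\phi),\qquad\phi\ge0.
\end{equation}
By Minkowski's inequality and (\ref{eq:cov}), the $L^q$ norm of
\[
G(x)=\frac1q\int_{a(x)}^t|r_u(y_u(x))|\,m_u(x)^{1/q}\dd u
\]
is at most the right side of (\ref{eq:stab}). Hence, for almost every $x$, the limit $m_*=\lim_{u\downarrow a}m_u$ exists and $|\pi_t^{1/q}-m_*^{1/q}|\le G$. On $\Omega$ we have $m_*=\tilde\pi_t$, and outside $\Omega$ we have $\tilde\pi_t=0$. It remains to show that $m_*=0$ almost everywhere outside $\Omega$.

By B1 and (\ref{eq:cov}), after passing to a subsequence, almost every $x$ satisfies
\[
\int_a^t\Big|\frac{\mathrm d}{\mathrm du}\chi_n(u,y_u)\Big|m_u\dd u\to0\quad\text{and}\quad\chi_n(u,y_u)\to1\text{ for almost every }u\in(a,t).
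\]
Suppose that such an $x$ lies outside $\Omega$ and has $m_*>0$. Then $m_u$ is bounded below on $(a,t]$, so the total variation of $u\mapsto\chi_n(u,y_u)$ tends to zero. This function vanishes near $a$, so it tends to zero uniformly, a contradiction. This proves (\ref{eq:stab}), and with it the sufficiency of B1 when $r\equiv0$.

Conversely, let $f$ be a flow transport with flow maps $T_u$. The open set $O$ of initial points that survive until time $1$ has full measure, and so does each $T_u(O)$. Choose $\zeta_n\in C^1_c(O)$ tending to $1$ on $O$. Define $\chi_n(u,T_u(x))=\zeta_n(x)$ for $x\in O$, and $\chi_n=0$ elsewhere. These functions are $C^1$, compactly supported and constant along trajectories, so B1 holds.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flux}]
Take $\chi\in C_c^1(\R,[0,1])$ equal to $1$ on $[-1,1]$, and $\chi_n(x)=\prod_i\chi(x_i/n)$. For $|x_i|\ge n$, the zero integral condition gives $|\pi_tf_i|\le\int_{|v|\ge n}|\omega_i(t,v,x_{-i})|\dd v$. Therefore
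\begin{equation}\label{eq:flux}
\int_0^1\!\!\int|f\cdot\nabla\chi_n|\pi_t\dd x\dd t\le\|\chi'\|_{L^1}\sum_i\int_0^1\!\!\int_{|x_i|\ge n}|\omega_i|\dd x\dd t\to0.\qedhere
\end{equation}
\end{proof}

\section{Convergence and exact transport}

For $p=0,1,2$, let $\mathcal A_p$ be the set of functions $\phi(t,x)$ whose spatial derivatives of orders $0$ to $p$ are jointly continuous and bounded by $CW^C$ for some $C$. Under B2, $s\in\mathcal A_2$ and $\partial_j\log\pi_t\in\mathcal A_1$. Since $L$ is bounded and $\inf_tZ(t)>0$, each element of $\mathcal A_0$ is bounded in every $L^q(\pi_t)$, $q<\infty$, uniformly in $t$.

\begin{lemma}\label{lem:reg}
Under B2, $P_i$ maps each $\mathcal A_p$ into itself. For $\phi\in\mathcal A_1$, the field $f[\phi]$ is regular, $\partial_iP_i\phi=0$, and
\begin{equation}\label{eq:comm}
\partial_jP_i\phi=P_i\partial_j\phi+P_i(b_{ij}\phi)\quad(j\ne i),\qquad b_{ij}=Q_i\partial_j\log\pi_t\in\mathcal A_1.
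\end{equation}
\end{lemma}

\begin{proof}
Let $Z_i(t,x_{-i})=\int\gamma_t(v,x_{-i})\dd v$. For every $m$,
\[
\int_{|v|>n}(W^m\gamma_t)(v,x_{-i})\dd v\le Z_i\,P_iW^{m+1}\Big/\inf_{|y|>n}W(y),
\]
and $P_iW^{m+1}$ is locally bounded by B2. Taking $m=0$ shows that, on any compact set of $(t,x_{-i})$, we have $Z_i\le2\int_{-n}^n\gamma_t\dd v$ for large $n$. Thus $Z_i$ is locally bounded. Consequently $\int\psi\gamma_t\dd v$ converges locally uniformly in $(t,x_{-i})$ for every $\psi\in\mathcal A_0$. Together with B2, this proves the claim for $p=0$.

For $\phi\in\mathcal A_p$, each derivative of $\phi\gamma_t$ of order at most $p$ lies in $\gamma_t\mathcal A_0$. We may therefore differentiate under the integral sign, over $\R$ or over $(-\infty,x_i]$. This gives the identity in (\ref{eq:comm}) with $b_{ij}\in\mathcal A_0$, and hence the claim for $p=1$. It follows that $b_{ij}\in\mathcal A_1$, which gives the claim for $p=2$. Differentiating (\ref{eq:field}) in the same way shows that $f[\phi]$ is regular.
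\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Lemma \ref{lem:reg} shows that $g=S(H)s\in\mathcal A_2$ and that $f^R$ is regular. Lemma \ref{lem:flux} applies with $\omega_i=\pi_tQ_ig$, and (\ref{eq:res}) gives the residual. Theorem \ref{thm:stab} then yields
\begin{equation}\label{eq:poly}
D_t\le\int_0^t\|R(H)s_u\|_{2,u}\dd u.
\end{equation}
For $R(z)=(1-z/d)^k$ we have $R(H)=P^k$, and $P$ is self-adjoint with spectrum in $[0,1]$. If $P\phi=\phi$, then $Q_i\phi=0$ for all $i$, so $\phi$ is constant because $\pi_u$ is positive. As $s_u$ is centred, the spectral theorem gives $\|P^ks_u\|_{2,u}\to0$. Dominated convergence completes the proof.

(ii) By B3, the spectrum of $H$ on centred functions lies in $[d/\tau,d]$. On that interval,
\[
|R_k|\le\mathsf T_k\Big(\frac{\tau+1}{\tau-1}\Big)^{-1}\le2\Big(\frac{\sqrt\tau-1}{\sqrt\tau+1}\Big)^k\le2e^{-2k/\sqrt\tau}.
\]
Both bounds now follow from (\ref{eq:poly}), since $s_u$ and $r_u^{\mathrm G}=(I-H)s_u$ are centred.

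(iii) Call a sequence $(\psi_n)$ \emph{fast} if, for every $q\in[1,\infty)$, $\sup_t\|\psi_n\|_{q,t}$ decays geometrically in $n$. Fast sequences are preserved by $P_i$ and, by H\"older's inequality, by multiplication by a fixed element of $\mathcal A_0$. Let $\phi_n=P^ns\in\mathcal A_2$. This sequence decays geometrically in $L^2(\pi_t)$ by B3 and is bounded in every $L^q(\pi_t)$, uniformly in $t$. It is therefore fast by interpolation.

By (\ref{eq:comm}),
\[
\partial_j\phi_{n+1}=\frac1d\sum_{i\ne j}P_i\partial_j\phi_n+\frac1d\sum_{i\ne j}P_i(b_{ij}\phi_n).
\]
The last term is fast, and $d^{-1}\sum_{i\ne j}P_i$ has norm at most $1-1/d$ on every $L^q(\pi_t)$. Iterating shows that $(\partial_j\phi_n)$ is fast. A second differentiation gives
\[
\partial_l\partial_j\phi_{n+1}=\frac1d\sum_{i\ne j,l}\Big\{P_i\partial_l\partial_j\phi_n+P_i\big(b_{il}\partial_j\phi_n+\partial_l(b_{ij}\phi_n)+b_{il}b_{ij}\phi_n\big)\Big\}.
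\]
The same argument shows that the second derivatives are fast. By (\ref{eq:comm}), so are the derivatives of $Q_i\phi_n$ of order at most two.

Consider a spatial derivative of $\gamma_tf_i[\phi_n]$ of order at most two. If it involves $\partial_i$, it equals $\gamma_t\psi_n$ for a fast sequence $(\psi_n)$. Otherwise it is bounded by $Z_iP_i|\psi_n|$ for such a sequence. On any ball, $\gamma_t$, $Z_i$ and $1/\pi_t$ are bounded uniformly in $t$. Hence $\gamma_tf_i[\phi_n]$ decays geometrically in the Sobolev norm $W^{2,q}$ of the ball, uniformly in $t$. For $q>d$, Sobolev embedding gives geometric decay in the $C^1$ norm of the ball. The series for $f^*$ thus converges as claimed, and $f^*$ is regular.

The sum of its first $k$ terms has residual $s-(I-P)\sum_{n<k}P^ns=P^ks$. These residuals converge locally uniformly to the residual of $f^*$, and to zero in $L^2(\pi_t)$. So $f^*$ has residual zero. Finally, apply (\ref{eq:flux}) to each term of the series and sum. Since $\sum_{n}\sup_t\|Q_i\phi_n\|_{1,t}<\infty$, dominated convergence shows that $f^*$ satisfies B1. Theorem \ref{thm:stab} concludes the proof.
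\end{proof}

\section{Optimality of the rate}

\begin{lemma}\label{lem:sep}
Let $\pi_0$ be a prior with finite moments of all orders. Let $A$ and $A'$ be open sets such that every point of $A$ differs from every point of $A'$ in more than $k$ coordinates. Suppose that, for each $\beta\in C_c^\infty(\R^d,[0,1])$ and all sufficiently small $\eta>0$, a class contains the model with prior $\pi_0$ and log-likelihood $\eta\beta-\eta^2|x|^2$. Then the accuracy of any rule of range $k$ on this class satisfies $\theta\ge\pi_0(A)\sqrt{\pi_0(A')}$.
\end{lemma}

\begin{proof}
Fix a compact set $K\subset A$ and $\beta\in C_c^\infty(A',[0,1])$. Let superscripts $0$ and $1$ refer to the log-likelihoods $-\eta^2|x|^2$ and $\eta\beta-\eta^2|x|^2$. The two velocity fields coincide on $[0,1]\times A$. For sufficiently small $t>0$, depending on $\eta$, all trajectories that lie in $K$ at time $t$ stay in $A$ during $[0,t]$. Hence $\tilde\pi_t^0(K)=\tilde\pi_t^1(K)$, and
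\[
|\pi^1_t(K)-\pi^0_t(K)|\le\theta\{\Lambda^0(t)+\Lambda^1(t)\}.
\]
We have $\partial_t\pi_t(K)=\operatorname{Cov}_{\pi_t}(1_K,\ell)$ and $1_K\beta=0$. So, as $\eta\to0$ and uniformly in $t\in(0,1]$, the left side equals $t\eta\{\pi_0(K)\pi_0(\beta)+o(1)\}$. The right side is at most $\theta t\eta\{\sqrt{\pi_0(\beta)}+o(1)\}$. Thus $\theta\ge\pi_0(K)\sqrt{\pi_0(\beta)}$. Let $K$ increase to $A$ and $\beta$ to $1_{A'}$.
\end{proof}

We next construct a distribution with exponential tails in Hamming distance. For $z\in\{-1,1\}^d$, write $y(z)=\frac12\sum_iz_i$.

\begin{lemma}\label{lem:cube}
Let $d=2n$, let $1\le N\le n/2$ be an integer, and let $0<a\le1/2$. Let $\mu$ be the distribution on $\{-1,1\}^d$ that is uniform on each level set of $y$, and under which $y$ has law $\nu_y\propto e^{-2a|y|}1_{|y|\le N}$. Its random scan Gibbs sampler has spectral gap at least
\[
\min\Big\{\frac1{11d},\ \Big(1-\frac{N^2}{n^2}\Big)\frac{\sinh^2(a/2)}{\cosh a}\Big\}.
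\]
\end{lemma}

\begin{proof}
The Dirichlet form is
\[
\mathcal E(\phi)=\frac1d\sum_{\{z,z'\}}\frac{\mu(z)\mu(z')}{\mu(z)+\mu(z')}\{\phi(z)-\phi(z')\}^2,
\]
where the sum is over edges of the cube within the support of $\mu$. The kernel is self-adjoint and commutes with permutations of the coordinates. It therefore preserves the functions of $y$ and their orthogonal complement, and we treat these two spaces separately.

For a function of $y$, we have $\mathcal E(\phi)=\sum_yc_y(\phi_{y+1}-\phi_y)^2$. For $0\le y<N$, counting the edges between two levels and writing $w=y/n$ gives
\[
\frac1{c_y}=\frac{2n}{(n-y)\nu_y}+\frac{2n}{(n+y+1)\nu_{y+1}}\le\frac2{\sqrt{\nu_y\nu_{y+1}}}\Big(\frac{e^{-a}}{1-w}+\frac{e^a}{1+w}\Big)\le\frac{4\cosh a}{(1-N^2/n^2)\sqrt{\nu_y\nu_{y+1}}}.
\]
Put $\psi_y=\sqrt{\nu_y}(\phi_y-\phi_0)$. Since $\psi_0=0$, the triangle inequality in $\R^N$ gives
\[
\sum_{y=0}^{N-1}\sqrt{\nu_y\nu_{y+1}}(\phi_{y+1}-\phi_y)^2=\sum_{y=0}^{N-1}(e^{a/2}\psi_{y+1}-e^{-a/2}\psi_y)^2\ge4\sinh^2(a/2)\sum_{y=1}^N\psi_y^2.
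\]
The negative levels are symmetric, and $\Var_\mu(\phi)\le\sum_y\psi_y^2$. This yields the second term of the minimum.

Now suppose that $\phi$ has mean zero on each level. Let $z^{ij}$ denote $z$ with coordinates $i$ and $j$ exchanged. The Bernoulli--Laplace inequality \cite{ds} states that the uniform distribution on a level satisfies $\Var(\phi)\le\frac1{2d}\sum_{i<j}\E\{\phi(z^{ij})-\phi(z)\}^2$. Hence
\[
\Var_\mu(\phi)\le\frac1d\sum\mu(z)\{\phi(z)-\phi(z')\}^2,
\]
summed over unordered pairs on the same level that differ in two coordinates. Join each pair through its common neighbour on the adjacent level nearer to $0$, using level $1$ for pairs on level $0$. A given directed edge from an endpoint to the intermediate point is used at most $d$ times. Therefore
\[
\Var_\mu(\phi)\le2\sum_{\text{edges}}\{\mu(z)+\mu(z')\}\{\phi(z)-\phi(z')\}^2.
\]
Across an edge from level $y\ge0$ to level $y+1$, the ratio of masses is $e^{-2a}(n+y+1)/(n-y)\in[1/3,3]$, and the negative levels are symmetric. So $\{\mu(z)+\mu(z')\}^2\le\frac{16}3\mu(z)\mu(z')$, and $\Var_\mu(\phi)\le11d\,\mathcal E(\phi)$.
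\end{proof}

\begin{lemma}\label{lem:channel}
Let $\kappa\ge1$, and suppose that $V\in\{-1,1\}^d$ satisfies $\Var\psi(V)\le\kappa\sum_i\E\Var(\psi(V)|V_{-i})$ for all $\psi$. Given $V$, let $X_1,\ldots,X_d$ be independent, the law of $X_i$ depending only on $V_i$. Then $X$ satisfies the same inequality.
\end{lemma}

\begin{proof}
For square integrable $\phi=\phi(X)$, put $\psi=\E[\phi|V]$ and $\psi_i=\E[\phi|V,X_{-i}]$. The Efron--Stein inequality gives $\E\Var(\phi|V)\le\sum_i\E\Var(\phi|V,X_{-i})$. Given $V_{-i}$, the variables $V_i$ and $X_{-i}$ are independent. Convexity of the variance therefore gives $\E\Var(\psi|V_{-i})\le\E\Var(\psi_i|V_{-i},X_{-i})$. By the law of total variance,
\begin{align*}
\Var\phi&\le\kappa\sum_i\{\E\Var(\psi_i|V_{-i},X_{-i})+\E\Var(\phi|V,X_{-i})\}\\
&=\kappa\sum_i\E\Var(\phi|V_{-i},X_{-i})\le\kappa\sum_i\E\Var(\phi|X_{-i}).\qedhere
\end{align*}
\end{proof}

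\begin{proof}[Proof of Theorem \ref{thm:lower}]
The upper bound is (\ref{eq:main}). For the lower bound, take $c$ small, so that $\tau\ge1/c$ is large. Set
\[
n=\lfloor\tau/24\rfloor,\qquad d=2n,\qquad y_0=\lceil\sqrt\tau\rceil,\qquad N=k+2y_0.
\]
Then $N\le n/2$ and $11d\le\tau-1$. Choose $a$ so that the second term of the minimum in Lemma \ref{lem:cube} equals $1/(\tau-1)$. Since $\sinh^2(a/2)/\cosh a=a^2/4+O(a^4)$,
\begin{equation}\label{eq:a}
a=\frac2{\sqrt\tau}\Big\{1+O\Big(\frac1\tau+\frac{k^2}{\tau^2}\Big)\Big\}.
\end{equation}
In particular $a\le1/2$, and $ay_0$ lies between two positive universal constants. The normalizing constant of $\nu$ is at most $\coth a$. Hence, for a universal $c'>0$,
\[
\nu(|y|\le y_0)\ge c',\qquad\nu(|y|>y_0+k)\ge c'e^{-2ak}.
\]

Let $\pi_0$ be the law of $X=bV+\xi$, where $V\sim\mu$ and $\xi$ is an independent standard Gaussian vector. Take $b$ so large that $\operatorname{sign}X=V$ with probability at least $1/2$, conditionally on any value of $V$. Among the points with no zero coordinate, let $A$ consist of those with $|y(\operatorname{sign}x)|\le y_0$, and $A'$ of those with $|y(\operatorname{sign}x)|>y_0+k$. These sets are open and separated as in Lemma \ref{lem:sep}. Moreover, $\pi_0(A)\ge c'/2$ and $\pi_0(A')\ge c'e^{-2ak}/2$.

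We check that the models in Lemma \ref{lem:sep} belong to the class. The Hessians of $\log\pi_0$ and $\ell$ are bounded. Each full conditional is within a factor $e^\eta$ of a mixture of two Gaussians with bounded means and variances. So B2 holds with $W=1+|x|$.

When $\beta=0$,
\[
\pi_t(x)\propto\sum_z\mu(z)\prod_i\exp\{-(x_i-bz_i)^2/2-t\eta^2x_i^2\}.
\]
The integral of each factor does not depend on $z_i$. Lemmas \ref{lem:cube} and \ref{lem:channel} therefore give B3 with $\tau-1$ in place of $\tau$. A general $\beta$ multiplies the unnormalized density by a factor in $[1,e^\eta]$. Each side of B3 is built from infima of integrals of $(\phi-\psi)^2$, over constants $\psi$ or over functions $\psi(x_{-i})$. Hence B3 holds with $e^\eta(\tau-1)$, which is at most $\tau$ for small $\eta$.

Lemma \ref{lem:sep} now gives $\theta_k(\tau)\ge(c'/2)^{3/2}e^{-ak}$. By (\ref{eq:a}), $ak=2k/\sqrt\tau+O(1+k^3/\tau^{5/2})$, which proves the result after decreasing $c$.
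\end{proof}

\section{Conditional independence}

\begin{proof}[Proof of Proposition \ref{prop:graph}]
Fix $t$, and let $\phi$ be centred and depend on at most $\Delta$ coordinates. The operator $Q_i$ annihilates functions that do not depend on $x_i$. Otherwise it introduces dependence on at most $\Delta$ further coordinates. Thus at most $\Delta\cdot2\Delta\cdots n\Delta$ terms are nonzero in the expansion of $H^n\phi$ into products of the $Q_i$. Each has norm at most $\|\phi\|_{2,t}$, so
\[
\|H^n\phi\|_{2,t}\le\Delta^nn!\,\|\phi\|_{2,t},\qquad\|e^{H/(2\Delta)}\phi\|_{2,t}\le2\|\phi\|_{2,t}.
\]
The Laguerre polynomial $\mathsf L_k(w)=\sum_{j=0}^k\binom kj(-w)^j/j!$ satisfies $|\mathsf L_k(w)|\le e^{w/2}$ for $w\ge0$ \cite[(7.21.3)]{szego}. Put $w_0=1/(\kappa\Delta)\le1$ and $R(z)=\mathsf L_k(z/\Delta-w_0)/\mathsf L_k(-w_0)$. The spectrum of $H$ on centred functions lies in $[1/\kappa,d]$, where $|R(z)|\le e^{z/(2\Delta)}/\mathsf L_k(-w_0)$. By the spectral theorem,
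\[
\|R(H)\phi\|_{2,t}\le2\|\phi\|_{2,t}/\mathsf L_k(-w_0).
\]
Using $\binom kj\ge(k/j)^j$ and $j^jj!\le(2j)!$, we obtain
\[
\mathsf L_k(-w_0)\ge\sum_{j=0}^k\frac{(kw_0)^j}{(2j)!}\ge\frac12\cosh\sqrt{kw_0}\ge\frac14e^{\sqrt{kw_0}}.
\]
The middle inequality holds because successive terms of the series have ratio at most $1/2$ from $j=k$ onward. Apply these bounds to each $\phi=\ell_a-\pi_t(\ell_a)$, sum over $a$, and use (\ref{eq:poly}).
\end{proof}

\section{The randomized sampler}

Fix $t$ and $i$. Partition each line in direction $i$ into $2^j$ intervals of equal conditional probability, called cells. Let $\Pi_{i,j}$ be conditional expectation under $\pi_t$ given $x_{-i}$ and the cell. Note that $\Pi_{i,0}=P_i$.

\begin{lemma}\label{lem:haar}
If $\phi\in C^1$ and $B_1\ge1$ bounds $\|\phi\|_{4,t}$, $\|\partial_i\phi\|_{1,t}$, $\|\partial_i\log\pi_t\|_{1,t}$ and $\|x_i\|_{1,t}$, then
\[
\|\phi-\Pi_{i,J}\phi\|_{2,t}\le7B_1^2\,2^{-J/12}.
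\]
\end{lemma}

\begin{proof}
Put $\delta=2^{-J/3}$ and $b=\delta^{-1/4}$, and let $\psi$ be $\phi$ truncated to $[-b,b]$. Then $\|\phi-\psi\|_{2,t}\le B_1^2/b$. For $x,x'$ in the same cell $\mathcal I$,
\[
|\psi(x)-\psi(x')|\pi_t(x)\le|(\psi\pi_t)(x)-(\psi\pi_t)(x')|+b|\pi_t(x)-\pi_t(x')|\le\int_{\mathcal I}(|\partial_i\phi|\pi_t+2b|\partial_i\pi_t|)\dd v.
\]
Averaging over $x'$ and integrating over $x$ shows that cells of length at most $\delta$ contribute at most $3bB_1\delta$ to $\|\psi-\Pi_{i,J}\psi\|_{1,t}$.

On each line, at most $2\delta^{-2}+2$ longer cells meet $[-1/\delta,1/\delta]$, and each has conditional probability $\delta^3$. By Markov's inequality, the longer cells thus have total probability at most $4\delta+B_1\delta\le5B_1\delta$. As $|\psi-\Pi_{i,J}\psi|\le2b$, we get $\|\psi-\Pi_{i,J}\psi\|_{1,t}\le13bB_1\delta$ and $\|\psi-\Pi_{i,J}\psi\|_{2,t}^2\le26b^2B_1\delta$. Adding the truncation error proves the claim.
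\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rand}]
On each dyadic interval, $\varrho_m$ takes two positive values with average $1$. These values are continuous in $x_{-i}$, because the conditional distribution and quantile functions are jointly continuous by the proof of Lemma \ref{lem:reg}. In the quantile variable, $\Psi_m$ is therefore increasing and piecewise linear, and it fixes the endpoints of each dyadic interval. So $\Psi_m$ is a homeomorphism, and it pushes $\varrho_m\pi_{mh}$ forward to $\pi_{mh}$.

Let $q_m$ be the density of $X_m$ given the draws. Density ratios are invariant under bijections, so $(\pi_{mh}/q_m)(X_m)=(\varrho_m\pi_{mh}/q_{m-1})(X_{m-1})$. This gives (\ref{eq:weight}) by induction. The Hellinger distance is also invariant, so
\[
\|\sqrt{\pi_{mh}}-\sqrt{q_m}\|_{L^2}=\|\xi_m+\sqrt{\pi_{(m-1)h}}-\sqrt{q_{m-1}}\|_{L^2},\qquad\xi_m=\sqrt{\varrho_m\pi_{mh}}-\sqrt{\pi_{(m-1)h}}.
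\]
The function $\xi_m$ is independent of $q_{m-1}$. With $a_m^2=\E\|\sqrt{\pi_{mh}}-\sqrt{q_m}\|_{L^2}^2$, it follows that
\[
a_m^2\le a_{m-1}^2+2a_{m-1}\|\E\xi_m\|_{L^2}+\E\|\xi_m\|_{L^2}^2.
\]
Summing and solving the resulting quadratic inequality for $\max_ma_m$ gives
\begin{equation}\label{eq:rec}
a_M\le2\sum_m\|\E\xi_m\|_{L^2}+\Big(\sum_m\E\|\xi_m\|_{L^2}^2\Big)^{1/2}.
\end{equation}

Fix $t=mh$. Replacing $\ell$ by $s_t$ in step (c) does not change $u$. Put $g=\sum_{n<K}P^ns_t$. Averaging $u$ over $U$ and the seeds gives $hJ(\Pi_{i,j+1}-\Pi_{i,j})g$. Averaging over $j$ and $i$ as well, and using $(I-P)g=s_t-P^Ks_t$, we find
\[
\E u=h\Big\{s_t-P^Ks_t-\frac1d\sum_i(g-\Pi_{i,J}g)\Big\}.
\]
By B3, $\|P^Ks_t\|_{2,t}\le\sigma e^{-K/\tau}\le\epsilon$. By (\ref{eq:comm}) and induction, $\|\partial_iP^ns_t\|_{1,t}\le B+nB^2$. Lemma \ref{lem:haar} thus applies to $g$ with $B_1=2K^2B^2$, and gives $\|g-\Pi_{i,J}g\|_{2,t}\le\epsilon$. Hence
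\begin{equation}\label{eq:bias}
\|\E u-hs_t\|_{2,t}\le2h\epsilon.
\end{equation}

If $x\sim\pi_t$, a uniformly chosen one of $x^\pm$ has law $\pi_t$ and is independent of the seeds. Convexity and stationarity then give $\E\|u\|_{4,t}^4\le\zeta^4$, where $\zeta=hJK\sigma$. Our choice of $M$ ensures that $M\zeta^2\le\epsilon^2$.

We have $|\sqrt{1-\tanh u}-1+u/2|\le Cu^2$. Also, $\partial_t^2\sqrt{\pi_t}=\{s_t^2/4-\pi_t(s_t^2)/2\}\sqrt{\pi_t}$ has $L^2$ norm at most $\sigma^2$. Taylor expansion therefore yields
\[
\xi_m=\tfrac12(hs_t-u)\sqrt{\pi_t}+e_m,\qquad\E\|e_m\|_{L^2}^2\le C\zeta^4.
\]
With (\ref{eq:bias}), this gives $\|\E\xi_m\|_{L^2}\le h\epsilon+C\zeta^2$ and $\E\|\xi_m\|_{L^2}^2\le C\zeta^2$. Substituting in (\ref{eq:rec}) shows that $a_M\le C\epsilon$.
\end{proof}

\section{Log-concave posteriors}

\begin{proof}[Proof of Proposition \ref{prop:lc}]
The Hessians of $\ell$ and $\log\pi_t$ are bounded, so their gradients grow at most linearly and $\ell$ grows at most quadratically. By strong concavity, the mode of $\pi_t(\cdot|x_{-i})$ has absolute value at most $C(1+|x|)$. The conditional density is at most $\sqrt\kappa$ times the Gaussian density of variance $1/\alpha$ centred at that mode. This gives B2 with $W=1+|x|$. Assumption B3 is the cited result of \cite{alz}, and Theorem \ref{thm:main} gives the upper bound and exactness.

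For the converse, let $\pi_0$ be the law of $\xi+\sqrt{\kappa/(2d)}\,G\,(1,\ldots,1)$, where $\xi\in\R^d$ and $G\in\R$ are independent standard Gaussians. Its condition number is $1+\kappa/2<\kappa$, so the models of Lemma \ref{lem:sep} lie in $\mathcal C_{d,\kappa}$ for small $\eta$. Among the points with no zero coordinate, let $A=\{y(\operatorname{sign}x)\le0\}$ and $A'=\{y(\operatorname{sign}x)>k\}$. By symmetry, $\pi_0(A)\ge1/2$.

Given a value $G\ge1$, the number of positive coordinates is binomial with success probability at least $\frac12+\frac13\sqrt{\kappa/(2d)}$. A binomial variable is at least its mean minus one with probability at least $1/2$. On that event,
\[
y\ge\frac{\sqrt{\kappa d}}{3\sqrt2}-1>2k-1\ge k.
\]
Thus $\pi_0(A')\ge\frac12\mathbb P(G\ge1)>1/16$, and Lemma \ref{lem:sep} gives $\theta\ge1/8$.
\end{proof}

\end{document}
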